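\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{de}{Definition}[section]
\newtheorem{ass}{Assumption}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\avar}{\operatorname{avar}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\hs}{\widehat{\sigma}}
\newcommand{\hx}{\widehat{\xi}}
\newcommand{\tv}{\widetilde{v}}

\title{A bisection proof of the limit theory for\\
multi-frequency-band white noise tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Liu, Zhu and
Zhu (2020) that the wavelet packet variance ratio of a heteroskedastic white
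noise is consistent and asymptotically normal. The existing proof quotes a
central limit theorem for near-epoch dependent processes, which rests on
mixingale and martingale theory. We replace this machinery by one operation:
cutting a sum into two parts of equal weight, where the weight is length plus
variance. The same cut bounds a moment of order above two and contracts the
distance to the normal law. No mixing rate is needed. We also make explicit two
conditions on the sample variance that the original proof uses tacitly, and show
that neither can be omitted.
\end{abstract}

\noindent\textbf{Keywords:} Central limit theorem; Heteroskedasticity;
Near-epoch dependence; Variance ratio; Wavelet packets; White noise.

\section{Introduction}

Let $\{y_t\}_{t\in\mathbb{Z}}$ have mean zero and finite variances, which may
change with $t$. We are concerned with tests of the white noise hypothesis
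\begin{equation}\label{null}
H_0:\ E(y_sy_t)=0\quad\text{whenever }s\neq t.
\end{equation}
Time domain tests, starting with Box and Pierce (1970), examine the sample
autocorrelations. In the frequency domain, Gen\c{c}ay and Signori (2015) examined
the share of the variance that passes through a wavelet filter. Liu, Zhu and Zhu
(2020), henceforth LZZ, used the maximum overlap discrete wavelet packet
transform (MODWPT) to do this on $2^m$ frequency bands of equal length. Their
main result, Theorem 2.2, says that under $H_0$ each estimated wavelet variance
ratio (WVR) tends to $2^{-m}$ and is asymptotically normal.

The proof in LZZ follows Gen\c{c}ay and Signori (2015), and we know of no other.
It writes the estimation error in terms of lagged products of $\{y_t\}$, and then
quotes the law of large numbers of Andrews (1988) and the central limit theorem
(CLT) of de Jong (1997) for near-epoch dependent (NED) processes. Nearly all of
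the difficulty lies in this CLT. Its proof, which develops that of Davidson
(1992), uses mixingale inequalities, a system of big and small blocks, a
martingale approximation, a law of large numbers for the squared block sums, and
a martingale CLT. It also requires a polynomial mixing rate, which the
assumptions of LZZ do not specify.

This paper keeps the algebraic reduction and proves the limit theorems directly.
For a sum $S_I$ over an interval $I$, put
\[
w_I^2=|I|+\var(S_I),\qquad Z_I=S_I/w_I .
\]
If a long interval is cut into two parts $J$ and $K$ of nearly equal weight, then
\begin{equation}\label{idea}
Z_I\approx (Z_J+Z_K)/\sqrt2,\quad\text{with $Z_J$ and $Z_K$ nearly independent.}
\end{equation}
For $q>2$, this operation contracts large $L_q$ norms by the factor
$2^{1/q-1/2}$, and it contracts the distance to the normal characteristic
function by the factor $2^{1-q/2}$. These two facts prove the CLT in about a
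page. There are no martingales or maximal inequalities, and dependence is only
ever measured between two blocks. The only results on dependent variables that
we quote are the two textbook covariance inequalities in (\ref{covineq}).

The ingredients have a history. Proving the CLT for independent variables by
contraction under (\ref{idea}) goes back at least to Hamedani and Walter (1984);
see Ott (2023). Bounding moments by doubling is classical for stationary mixing
sequences (Ibragimov (1962, 1975)), and our estimate of the cross moment is the
usual one there; see, e.g., Lemma 3.3 of Matsui (2026). CLTs without a mixing
rate were obtained by Ibragimov (1975) for stationary $\rho$-mixing sequences and
by Utev (1990) for $\phi$-mixing arrays. Blocks chosen by variance appear, e.g.,
in Hafouta (2021), and approximating a block sum by a function of nearby
innovations is standard for NED processes. What we add is the weight $w_I$, with
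which a single bisection does all the work. Its variance term removes the need
for stationarity, and its length term absorbs the NED error, so the variances of
sub-blocks never have to be estimated.

Section 2 states the theorem and relates it to the wording in LZZ. Section 3
gives the limit of the joint test. The assumptions and all proofs are in the
Appendix.

\section{The wavelet variance ratio and its asymptotics}

\subsection{MODWPT filters}
Let $\{h_l\}_{l=0}^{L-1}$ be a wavelet filter and let $g_l=(-1)^{l+1}h_{L-1-l}$
be its scaling filter; see Percival and Walden (2000). We use only that each of
them has unit sum of squares and is orthogonal to its nonzero even shifts.
Starting from $v_{1,0,l}=g_l$ and $v_{1,1,l}=h_l$, define for $0\le n<2^m$
\begin{equation}\label{filter}
v_{m,n,l}=\sum_{k=0}^{L-1}u_{n,k}\,v_{m-1,[n/2],\,l-2^{m-1}k},\qquad
\tv_{m,n,l}=2^{-m/2}v_{m,n,l},
\end{equation}
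where $u_{n,k}=g_k$ if $n\equiv0,3\pmod 4$ and $u_{n,k}=h_k$ otherwise. These
filters vanish outside $0\le l<L_m=(2^m-1)(L-1)+1$. The MODWPT coefficients of
$y_1,\dots,y_T$ are
\[
W_{m,n,t}=\sum_{l=0}^{L_m-1}\tv_{m,n,l}\,y_{(t-l)\bmod T},
\]
with residues taken in $\{1,\dots,T\}$.

\subsection{The estimated WVR}
Put
\[
\hs^2=\frac1T\sum_{t=1}^Ty_t^2,\qquad
\hx_{m,n,T}=\frac{\sum_{t=1}^TW_{m,n,t}^2}{\sum_{t=1}^Ty_t^2},\qquad
z_{m,n,t}=\sum_{0\le i<j<L_m}\tv_{m,n,i}\tv_{m,n,j}\,y_{t-i}y_{t-j},
\]
with $\hx_{m,n,T}=2^{-m}$ if $\hs^2=0$. The standardized statistic of LZZ is
defined when the average variance and the long run variance,
\begin{equation}\label{limits}
\sigma^2=\lim_{T\to\infty}E\hs^2,\qquad
\avar(z_{m,n})=\lim_{T\to\infty}\frac1T\var\Big(\sum_{t=1}^Tz_{m,n,t}\Big),
\end{equation}
exist in $(0,\infty)$. It is
\[
WV_{m,n}=\sqrt{\frac{T\sigma^4}{4\avar(z_{m,n})}}
\Big(\hx_{m,n,T}-\frac1{2^m}\Big).
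\]
Let $\widehat{WV}_{m,n}$ be the same statistic with $\hs^2$ in place of
$\sigma^2$, a substitution that is made in practice. Assumptions \ref{ass1} and
\ref{ass2} below are those of LZZ, and they are recalled in the Appendix.

\begin{thm}\label{main}
Let $\{y_t\}$ satisfy \eqref{null}, and fix $m\ge1$ and $1\le n<2^m$.

(i) Under Assumption \ref{ass1},
$\hs^2(\hx_{m,n,T}-2^{-m})\xrightarrow{p}0$. Moreover,
$\hx_{m,n,T}\xrightarrow{p}2^{-m}$ provided that
\begin{equation}\label{D1}
\liminf_{T\to\infty}E\hs^2>0.
\end{equation}

(ii) Under Assumption \ref{ass2} and \eqref{limits},
$\widehat{WV}_{m,n}\xrightarrow{d}N(0,1)$. Moreover,
$WV_{m,n}\xrightarrow{d}N(0,1)$ provided that
\begin{equation}\label{D2}
\hs^2\xrightarrow{p}\sigma^2.
\end{equation}
Condition \eqref{D2} is automatic if Assumption \ref{ass1} remains in force, or
if Assumption \ref{ass2}(ii) also holds at lag zero.
\end{thm}

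This is Theorem 2.2 of LZZ with the conditions on the denominator written out.
When the hypotheses of the two parts are imposed together, (\ref{D1}) and
(\ref{D2}) both follow, and the conclusions of LZZ hold word for word. For the
parts taken separately, LZZ do not list these conditions, but they use them when
applying Slutsky's theorem. No proof can avoid this, as the next result shows.

\begin{pro}\label{sharp}
(i) Without \eqref{D1}, a white noise satisfying Assumption \ref{ass1} can have
an inconsistent WVR estimator.

(ii) Under \eqref{null}, \eqref{limits} and Assumption \ref{ass2}, condition
\eqref{D2} is necessary for $WV_{m,n}\xrightarrow{d}N(0,1)$, and it can fail.
\end{pro}

Thus Theorem \ref{main}(ii) gives the normal limit asserted by LZZ in every case
in which that assertion is true.

\section{Joint tests over frequency bands}

The multi-frequency-band test of LZZ is based on
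$\mathbf{W}_m=(WV_{m,1},\dots,WV_{m,2^m-1})'$. Define $\widehat{\mathbf{W}}_m$
likewise from the $\widehat{WV}_{m,n}$. As in LZZ, suppose that the covariance
matrix of $T^{-1/2}\sum_{t=1}^T(z_{m,1,t},\dots,z_{m,2^m-1,t})'$ has a
nonsingular limit, and let $\Sigma_m$ be the corresponding correlation matrix.

\begin{thm}\label{joint}
If \eqref{null} holds, and Assumption \ref{ass2} and \eqref{limits} hold for
$1\le n<2^m$, then
$\widehat{\mathbf{W}}_m'\Sigma_m^{-1}\widehat{\mathbf{W}}_m
\xrightarrow{d}\chi^2_{2^m-1}$. Under \eqref{D2}, the statistic
$MFB_m=\mathbf{W}_m'\Sigma_m^{-1}\mathbf{W}_m$ has the same limit.
\end{thm}

Any consistent estimators of the long run variances and covariances may be
substituted in these statistics. Their construction is not part of the theorem of
LZZ, and we do not discuss it.

\appendix
\section*{Appendix: Assumptions and proofs}
\setcounter{section}{1}
\setcounter{equation}{0}

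Throughout, $C$ denotes a finite constant that may change from line to line. For
a sequence $\{\epsilon_t\}$, write $\F_s^t=\sigma(\epsilon_s,\dots,\epsilon_t)$.
Let $\alpha(k)$ and $\phi(k)$ be the suprema of $|P(A\cap B)-P(A)P(B)|$ and
$|P(B\mid A)-P(B)|$, respectively, over all $t$, all $A\in\F_{-\infty}^t$ with
$P(A)>0$, and all $B\in\F_{t+k}^\infty$. The sequence is $\alpha$-mixing or
$\phi$-mixing if the corresponding coefficient tends to zero. Clearly
$\alpha\le\phi$. If real variables $U$ and $V$ are measurable with respect to
$\F_{-\infty}^t$ and $\F_{t+k}^\infty$, respectively, then (Ibragimov (1962),
Bradley (2007))
\begin{equation}\label{covineq}
|\cov(U,V)|\le4\alpha(k)\|U\|_\infty\|V\|_\infty,\qquad
|\cov(U,V)|\le2\phi(k)^{1/2}\|U\|_2\|V\|_2 .
\end{equation}

\begin{de}
A sequence $\{X_t\}$ is $L_p$-bounded if $\sup_t\|X_t\|_p<\infty$. Such a
sequence is $L_p$-NED on $\{\epsilon_t\}$ if
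\[
\delta_p(k)=\sup_t\big\|X_t-E[X_t\mid\F_{t-k}^{t+k}]\big\|_p\to0
\quad\text{as }k\to\infty.
\]
It has size $-1/2$ if $\delta_p(k)=O(k^{-\lambda})$ for some $\lambda>1/2$.
\end{de}

LZZ write the NED bound as $d_t\nu_k$ with $d_t=O(\|X_t\|_p)$. We understand $p$
to be an order at which the moments are bounded, since otherwise nothing controls
$d_t$. Their condition then implies the one above.

\begin{ass}\label{ass1}
For some $r>2$ and $p\ge2$, the sequence $\{y_t\}$ is $L_r$-bounded and is
$L_p$-NED on an $\alpha$-mixing sequence.
\end{ass}

\begin{ass}\label{ass2}
(i) For some $r_0>1$, the ratios
$y_{t-i}y_{t-j}y_{t-k}y_{t-l}/\var(z_{m,n,t})$ with $0\le i<j\le L_m$ and
$0\le k<l\le L_m$ are $L_{r_0}$-bounded.

(ii) For some $r>2$ and $p\ge2$, each sequence $\{y_ty_{t-j}\}$ with
$1\le j\le L_m$ is $L_r$-bounded and is $L_p$-NED of size $-1/2$ on a
$\phi$-mixing sequence $\{\epsilon_t\}$.

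(iii) For some $\beta\le\gamma$, $\var(z_{m,n,t})$ is of order $t^\beta$ and
$\var(\sum_{t=1}^Tz_{m,n,t})$ is of order $T^{1+\gamma}$.
\end{ass}

We need only $p=2$, and only part (ii) of Assumption \ref{ass2}. Taking the moment
bound in that part to be uniform in $t$ loses nothing: (\ref{limits}) and (iii)
force $\beta\le\gamma=0$, and then (i) bounds the products in $L_{2r_0}$ for
$t\geq1$.

If $Y$ is $\mathcal{G}$-measurable, then
$X-E[X\mid\mathcal{G}]=(X-Y)-E[X-Y\mid\mathcal{G}]$, and so
\begin{equation}\label{best}
\|X-E[X\mid\mathcal{G}]\|_p\le2\|X-Y\|_p\qquad(p\ge1).
\end{equation}
In particular, fixed shifts and finite linear combinations preserve the NED
property and its size. The first lemma below is the standard truncation argument
for a special case of the result of Andrews (1988). The second is the core of the
paper.

\begin{lem}\label{lln}
If $\{X_t\}$ is $L_s$-bounded for some $s>1$ and is $L_1$-NED on an
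$\alpha$-mixing sequence, then $T^{-1}\sum_{t=1}^T(X_t-EX_t)\to0$ in $L_1$.
\end{lem}

\begin{proof}
Let $Y_t=E[X_t1\{|X_t|\le B\}\mid\F_{t-k}^{t+k}]$. Then
$\|X_t-Y_t\|_1\le\delta_1(k)+CB^{1-s}$, which is arbitrarily small for large $k$
and $B$. For fixed $k$ and $B$, the first inequality in (\ref{covineq}) gives
$\var(T^{-1}\sum_{t=1}^TY_t)\le CB^2T^{-1}\{1+k+\sum_{j=1}^T\alpha(j)\}\to0$.
\end{proof}

\begin{lem}\label{clt}
Let $\{X_t\}$ have mean zero, be $L_r$-bounded for some $r>2$, and be $L_2$-NED
of size $-1/2$ on a $\phi$-mixing sequence. If
$T^{-1}\var(\sum_{t=1}^TX_t)\to\tau^2<\infty$, then
$T^{-1/2}\sum_{t=1}^TX_t\xrightarrow{d}N(0,\tau^2)$.
\end{lem}

\begin{proof}
For $2<q<r$, H\"older's inequality gives
$\delta_q(k)\le\delta_2(k)^\eta\delta_r(k)^{1-\eta}$, where $\eta\to1$ as
$q\downarrow2$. Since $\delta_r$ is bounded, we can fix
$q\in(2,\min\{r,3\})$ and $\mu\in(1/2,1)$ such that
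$\delta_q(k)\le C(1+k)^{-\mu}$. For a finite interval $I$ of positive integers,
put
\[
S_I=\sum_{t\in I}X_t,\qquad w_I=(|I|+ES_I^2)^{1/2},\qquad Z_I=S_I/w_I,
\]
so that $\|Z_I\|_2\le1$. Below, $o(1)$ refers to $|I|\to\infty$ and is uniform in
the position of $I$.

\medskip\noindent\emph{Step 1: Bisection.}
Let $I'$ be $I$ without its first $[|I|^{1/3}]$ points, and let
$Z_I'=E[Z_I\mid\epsilon_s,\,s\in I']$. By (\ref{best}), this conditioning changes
$X_t$ by at most $2\delta_q(k)$ in $L_q$ if $t\in I'$ is at distance $k$ from the
nearer end of $I'$. Each $k$ occurs at most twice, and each of the remaining
terms changes by at most $C$. As $w_I\ge|I|^{1/2}$, the triangle inequality gives
\begin{equation}\label{local}
\|Z_I-Z_I'\|_q\le C\,\frac{|I|^{1/3}+|I|^{1-\mu}}{|I|^{1/2}}=o(1).
\end{equation}

Cut $I$ into a left part $J$ and a right part $K$. Since $w_I$ is the Euclidean
norm of $(|I|^{1/2},\|S_I\|_2)$, we have $w_I\le w_J+w_K$, and adding one point
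to an interval changes its weight by at most $c=1+\sup_t\|X_t\|_2$. As the cut
moves across $I$, the difference $w_J-w_K$ therefore goes from $-w_I$ to $w_I$ in
steps of at most $2c$. Choose a cut with $|w_J-w_K|\le c$. Then
$c|J|\ge w_J\ge(w_I-c)/2$, and likewise for $K$, so $|J|,|K|\to\infty$ uniformly
as $|I|\to\infty$.

The variables $U=Z_J'$ and $V=Z_K'$ depend on stretches of $\{\epsilon_t\}$
separated by $[|K|^{1/3}]$ points. Hence (\ref{covineq}) gives, uniformly in the
functions $F$ and $G$,
\begin{equation}\label{indep}
|\cov(F(U),G(V))|\le o(1)\,\|F(U)\|_2\|G(V)\|_2 .
\end{equation}
This extends to complex functions by taking real and imaginary parts. By
(\ref{local}) and (\ref{indep}), $E(Z_JZ_K)=o(1)$. Since
$w_I^2=w_J^2+w_K^2+2w_Jw_KE(Z_JZ_K)$ and $w_J/w_K\to1$, both $a=w_J/w_I$ and
$b=w_K/w_I$ tend to $2^{-1/2}$. Finally $Z_I=aZ_J+bZ_K$, so
\begin{equation}\label{split}
\|Z_I-aU-bV\|_q=o(1),\qquad a,b=2^{-1/2}+o(1).
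\end{equation}

\medskip\noindent\emph{Step 2: The $Z_I$ are bounded in $L_q$.}
Let $M_N=\sup_{1\le|I|\le N}\|Z_I\|_q$, which is finite for each $N$. Take
$|I|=N$ large, so that $|J|,|K|<N$ and hence $\|U\|_q,\|V\|_q\le M_{N-1}$. As
$q/2<2$ and $\|U\|_2,\|V\|_2\le1$, (\ref{indep}) gives
\[
E|UV|^{q/2}\le E|U|^{q/2}E|V|^{q/2}+o(1)M_{N-1}^q\le1+o(1)M_{N-1}^q .
\]
For real $x$ and $y$,
\[
|x+y|\le\max\{|x|,|y|\}+\min\{|x|,|y|\}\le(|x|^q+|y|^q)^{1/q}+|xy|^{1/2}.
\]
Take $x=aU$ and $y=bV$, pass to $L_q$ norms, and use (\ref{split}):
\[
\|Z_I\|_q\le\{2^{1/q-1/2}+o(1)\}M_{N-1}+2^{-1/2}+o(1).
\]
Because $q>2$, there are $\theta<1$ and $N_0$ such that the right side is at most
$\theta M_{N-1}+1$ for $N>N_0$. By induction,
$M_N\le\max\{M_{N_0},(1-\theta)^{-1}\}$ for all $N$.

\medskip\noindent\emph{Step 3: Contraction.}
Put $f_I(u)=Ee^{\mathrm{i}uZ_I}$, $\psi_I(u)=\exp(-u^2EZ_I^2/2)$ and
\[
D(u)=\lim_{N\to\infty}\ \sup_{|I|\ge N}|f_I(u)-\psi_I(u)|.
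\]
Apply $|e^{\mathrm{i}x}-1-\mathrm{i}x+x^2/2|\le|x|^q$ to $uZ_I$ and to a normal
variable with the same mean and variance. By Step 2, this gives
$D(u)\le C|u|^q$. On the other hand, (\ref{split}) implies
$\|Z_I-(U+V)/\sqrt2\|_2=o(1)$. With (\ref{local}) and (\ref{indep}), it follows
that for fixed $u$,
\[
f_I(u)=f_J(u/\sqrt2)\,f_K(u/\sqrt2)+o(1).
\]
The same relation holds for $\psi$, because $EZ_I^2=(EZ_J^2+EZ_K^2)/2+o(1)$. All
the factors have modulus at most one, so $D(u)\le2D(u/\sqrt2)$. Iterating,
\[
D(u)\le2^kD(2^{-k/2}u)\le C\,2^{k(1-q/2)}|u|^q\to0\quad\text{as }k\to\infty.
\]
Thus $D\equiv0$. For $I=\{1,\dots,T\}$, we have $w_I^2/T\to1+\tau^2$ and
$EZ_I^2\to\tau^2/(1+\tau^2)$. By L\'evy's continuity theorem,
$Z_I\xrightarrow{d}N(0,\tau^2/(1+\tau^2))$, and therefore
$T^{-1/2}S_I\xrightarrow{d}N(0,\tau^2)$.
\end{proof}

\subsection*{Proof of Theorem \ref{main}}
By (\ref{filter}), the squared gain function of $\{v_{m,n,l}\}$ is
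$\prod_{j=0}^{m-1}Q_j(2^j\omega)$, where each $Q_j$ is the squared gain function
of $\{g_l\}$ or of $\{h_l\}$. Orthonormality of the even shifts means that
$Q_j(\omega)+Q_j(\omega+1/2)=2$. Hence
$\int_0^1Q_j(\omega)F(2\omega)\,d\omega=\int_0^1F(\omega)\,d\omega$ for every
continuous $F$ of period one. Applying this $m$ times and using Parseval's
identity, we get $\sum_l\tv_{m,n,l}^2=2^{-m}$.

Now let $T\ge2L_m$ and expand $\sum_{t=1}^TW_{m,n,t}^2$, as in LZZ. The filtering
is cyclic, so the diagonal terms add up to $2^{-m}\sum_{t=1}^Ty_t^2$. For
$t\ge L_m$, the off-diagonal terms of $W_{m,n,t}^2$ add up to $2z_{m,n,t}$. Thus
\begin{equation}\label{identity}
\hs^2\Big(\hx_{m,n,T}-\frac1{2^m}\Big)
=\frac2T\sum_{t=1}^Tz_{m,n,t}+\frac{R_T}{T},
\end{equation}
where the boundary term $R_T$ is a fixed finite linear combination of products
$y_sy_t$ with $s\ne t$, each index lying in $(-L_m,L_m)$ or in $(T-L_m,T]$.

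(i) Fix $j\ge0$. The sequence $\{y_ty_{t-j}\}$ is $L_{r/2}$-bounded. Replace each
factor $y_s$ by $E[y_s\mid\F_{s-k}^{s+k}]$. The new product is
$\F_{t-j-k}^{t+j+k}$-measurable, and by the Cauchy--Schwarz inequality its $L_1$
distance from $y_ty_{t-j}$ tends to zero as $k\to\infty$, uniformly in $t$. So
$\{y_ty_{t-j}\}$ is $L_1$-NED by (\ref{best}), and so is $\{z_{m,n,t}\}$. Since
$Ez_{m,n,t}=0$ by (\ref{null}), Lemma \ref{lln} yields
\begin{equation}\label{twolln}
\frac1T\sum_{t=1}^Tz_{m,n,t}\xrightarrow{p}0,\qquad
\hs^2-E\hs^2\xrightarrow{p}0 .
\end{equation}
Also $E|R_T|=O(1)$, so (\ref{identity}) tends to zero in probability. Under
(\ref{D1}), we have $1/\hs^2=O_p(1)$, and consistency follows.

(ii) The convergence of $E\hs^2$ implies $Ey_t^2=o(t)$. Hence a product in $R_T$
with one index near each end of the sample has $L_1$ norm $o(\sqrt T)$. A product
with both indices near $0$ does not depend on $T$, and one with both indices near
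$T$ is bounded in $L_1$ by Assumption \ref{ass2}(ii). So $R_T=o_p(\sqrt T)$, and
(\ref{identity}) becomes
\begin{equation}\label{linear}
\widehat{WV}_{m,n}=\frac{1}{\sqrt{T\avar(z_{m,n})}}\sum_{t=1}^Tz_{m,n,t}+o_p(1).
\end{equation}
The sequence $\{z_{m,n,t}\}$ has mean zero and is a linear combination of shifts
of the sequences in Assumption \ref{ass2}(ii). Lemma \ref{clt} therefore gives
$\widehat{WV}_{m,n}\xrightarrow{d}N(0,1)$. Since
$\widehat{WV}_{m,n}=(\hs^2/\sigma^2)WV_{m,n}$, the statistic $WV_{m,n}$ has the
same limit under (\ref{D2}). Finally, (\ref{D2}) follows from (\ref{twolln})
under Assumption \ref{ass1}, and from Lemma \ref{lln} with $X_t=y_t^2$ if
Assumption \ref{ass2}(ii) holds at lag zero. \hfill$\Box$

\subsection*{Proof of Proposition \ref{sharp}}
Both examples use the Haar filter with $m=n=1$, for which $L_1=2$ and
$z_{1,1,t}=-y_ty_{t-1}/4$.

(i) Let $y_t=2^{-|t|}\epsilon_t$, where the $\epsilon_t$ are independent symmetric
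signs. Then (\ref{null}) and Assumption \ref{ass1} hold. However,
$\sum_{t\ge1}y_t^2=1/3$ and
$|\sum_{t\ge2}y_ty_{t-1}|\ge2^{-3}-\sum_{t\ge3}2^{1-2t}=1/12$. It follows that
$\lim_T|\hx_{1,1,T}-1/2|\ge1/8$ on every sample path.

(ii) Suppose that $WV_{m,n}\xrightarrow{d}N(0,1)$. The pairs
$(WV_{m,n},\hs^2/\sigma^2)$ are tight. Let $(Y,\Lambda)$ be any subsequential
limit in distribution. Then $\Lambda\ge0$, and $E\Lambda\le1$ by Fatou's lemma.
By Theorem \ref{main}(ii), $\Lambda Y$ is standard normal, as is $Y$. Hence
$\Lambda>0$ almost surely and $E\log\Lambda=E\log|\Lambda Y|-E\log|Y|=0$. The
nonnegative variable $\Lambda-1-\log\Lambda$ thus has mean at most zero, so
$\Lambda=1$ almost surely. This proves (\ref{D2}).

To see that (\ref{D2}) can fail, let the $\epsilon_t$ be independent and uniform
on $\{-1,0,1\}$, and let $A$ be independent of them and uniform on $\{0,1\}$. Put
$y_t=A\epsilon_t$ if $\epsilon_{t\pm1}$ and $\epsilon_{t\pm2}$ all vanish, and
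$y_t=\epsilon_t$ otherwise. This is a stationary white noise, by the symmetry of
the signs. For $j=1,2$ we have $y_ty_{t-j}=\epsilon_t\epsilon_{t-j}$, so
Assumption \ref{ass2} and (\ref{limits}) hold, with $\beta=\gamma=0$ and
$\avar(z_{1,1})=1/36$. Yet $\hs^2\xrightarrow{p}\frac23\{1-(1-A)/81\}$, which is
not constant. Doubling $y_1$ makes the example heteroskedastic and changes none
of these limits. \hfill$\Box$

\subsection*{Proof of Theorem \ref{joint}}
Lemma \ref{clt} applies to every linear combination of
$z_{m,1,t},\dots,z_{m,2^m-1,t}$. By (\ref{linear}) and the Cram\'er--Wold device,
$\widehat{\mathbf{W}}_m\xrightarrow{d}N(0,\Sigma_m)$. Under (\ref{D2}), the same
is true of $\mathbf{W}_m$. The continuous mapping theorem completes the proof.
\hfill$\Box$

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
\setlength{\itemsep}{0pt}}\small
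\item Andrews, D. W. K. (1988). Laws of large numbers for dependent
non-identically distributed random variables. \emph{Econometric Theory}
\textbf{4}, 458--467.
\item Box, G. E. P. and Pierce, D. A. (1970). Distribution of residual
autocorrelations in autoregressive-integrated moving average time series models.
\emph{J. Amer. Statist. Assoc.} \textbf{65}, 1509--1526.
\item Bradley, R. C. (2007). \emph{Introduction to Strong Mixing Conditions},
Vol.~1. Kendrick Press.
\item Davidson, J. (1992). A central limit theorem for globally nonstationary
near-epoch dependent functions of mixing processes. \emph{Econometric Theory}
\textbf{8}, 313--329.
\item de Jong, R. M. (1997). Central limit theorems for dependent heterogeneous
random variables. \emph{Econometric Theory} \textbf{13}, 353--367.
\item Gen\c{c}ay, R. and Signori, D. (2015). Multi-scale tests for serial
correlation. \emph{J. Econometrics} \textbf{184}, 62--80.
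\item Hafouta, Y. (2021). On the functional CLT for slowly mixing triangular
arrays. arXiv:2111.05807.
\item Hamedani, G. G. and Walter, G. G. (1984). A fixed point theorem and its
application to the central limit theorem. \emph{Arch. Math.} \textbf{43},
258--264.
\item Ibragimov, I. A. (1962). Some limit theorems for stationary processes.
\emph{Theory Probab. Appl.} \textbf{7}, 349--382.
\item Ibragimov, I. A. (1975). A note on the central limit theorems for dependent
random variables. \emph{Theory Probab. Appl.} \textbf{20}, 135--141.
\item Liu, M., Zhu, F. and Zhu, K. (2020). Multi-frequency-band tests for white
noise under heteroskedasticity. arXiv:2004.09161.
\item Matsui, M. (2026). Can we further improve the central limit theorem for
stationary $\rho$-mixing sequences? arXiv:2609.04638.
\item Ott, S. (2023). A note on the renormalization group approach to the central
limit theorem. arXiv:2303.13905.
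\item Percival, D. B. and Walden, A. T. (2000). \emph{Wavelet Methods for Time
Series Analysis}. Cambridge University Press.
\item Utev, S. A. (1990). The central limit theorem for $\varphi$-mixing arrays
of random variables. \emph{Theory Probab. Appl.} \textbf{35}, 131--139.
\end{list}

\end{document}
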